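# A Characterization of Rotation-Invariant Frequentist Model Averaging

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Scalable model averaging replaces the $2^p$ subset regressions by $p$ regressions on left singular vectors, so its fit is unchanged when the covariates are rotated. This article determines what traditional model averaging can deliver under every rotation. When the singular values are distinct and no fitted singular-vector coefficient is zero, we prove that the fits attainable under every rotation form an explicit simplex with $p+1$ vertices. On such data, this characterizes all rotation-invariant averaging rules, however their weights depend on the data. For a fixed design with uncorrelated homoscedastic errors, we then study the smallest excess risk attainable with nonrandom weights on all $2^p$ models. For every spectrum and every mean vector, its maximum over rotations is within a factor of 16 of the optimal ridge risk. The ratio tends to one whenever principal component regression has a risk of smaller order than ridge regression. Under moment and rate conditions, the Mallows criterion is asymptotically optimal over the simplex. The results extend to $p\ge n$.

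**KEYWORDS:** All-subset averaging; Least favorable design; Mallows criterion; Ridge regression; Singular value decomposition

## 1. Introduction

Frequentist model averaging combines the least squares fits of candidate models using weights that are nonnegative and sum to one (Hansen 2007). With $p$ unordered covariates, there are $2^p$ such fits. Zhu, Wang, Zhang, and Liang (2022) avoided this number by computing the singular value decomposition (SVD) $X=UDV^\top$ and giving each column of $U$ a weight in $[0,1]$. They noted that the resulting weights cannot be read as weights on the original models. They also proved that the two kinds of averaging have asymptotically the same minimum loss, provided that the optimal risk grows faster than $p$. Under that condition, both losses are dominated by the approximation error of the full model.

The scalable method never uses $V$, whereas the subset regressions depend on it heavily. This raises a question: *what can traditional model averaging deliver whatever $V$ may be?* We answer it both for fitted values and for risk, after removing the common approximation error.

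Earlier work provides examples of fits that do not depend on $V$. Leamer and Chamberlain (1976) and Leamer (1978, chap. 5) represented ridge regression as an average of subset regressions and introduced $p+1$ rotation-invariant average regressions. Related identities appear in the literature on determinantal sampling (Mutný, Dereziński, and Krause 2020; Rodomanov and Kropotov 2020). LeJeune, Javadi, and Baraniuk (2020) showed that equally weighted random subset regressions can attain the optimal ridge risk asymptotically for isotropic Gaussian covariates. These results concern particular weights and do not limit what other weights can do. The optimal all-subset risk has been analyzed for orthogonal regressors by Peng, Li, and Yang (2025), Peng (2025), and Cui and Yang (2026).

Our first result is a converse to the construction of Leamer and Chamberlain. For generic data, mixtures of their $p+1$ regressions are the only fits that are model averages under every rotation. Moreover, deleting one candidate model of size $k$ removes the $k$th regression from the list.

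Our second result is a lower bound over all nonrandom weights, under uncorrelated homoscedastic errors. For every $U$, $D$, and mean vector, there is a $V$ at which the best average of the $2^p$ models improves on ridge regression by at most a factor of 16. If the signal lies in the first $m$ singular vectors, the improvement is at most $3m\sigma^2$. These bounds hold in finite samples and involve neither $p$ nor the condition number. To our knowledge, both the converse and the lower bound are new.

Section 2 states these results. Section 3 selects the weights by the Mallows criterion, and Section 4 treats high-dimensional data. Section 5 gives examples, and Section 6 concludes. The proofs are in the supplementary materials at the end of the article.

## 2. Rotation-Invariant Model Averaging

### 2.1. Model Averaging Estimators

Let $y=\mu+e\in\mathbb R^n$, and let $X=UDV^\top$ be a fixed $n\times p$ matrix of rank $p$. Write
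$$D^2=\operatorname{diag}(t_1,\ldots,t_p),\quad t_1\ge\cdots\ge t_p>0,\qquad \beta=U^\top\mu,\qquad \hat\beta=U^\top y .$$
The mean $\mu$ need not lie in the column space of $X$. The scalable estimator with weight vector $w\in\mathcal H=[0,1]^p$ is
$$\hat\mu(w)=U\operatorname{diag}(w)\hat\beta .$$

The rotations of $X$ are the designs $UDQ$ with $Q$ orthogonal. The observed design has $Q=V^\top$, and the principal components have $Q=I$.

For $S\subseteq\{1,\ldots,p\}$, consider the columns of $DQ$ indexed by $S$. Let $P_S(Q)$ be the orthogonal projection onto their span, and let $\Delta_S(Q)$ be their Gram determinant, with $P_\emptyset=0$ and $\Delta_\emptyset=1$. The least squares fit of model $S$ is $UP_S(Q)\hat\beta$. Averaging over a nonempty family $\mathcal S$ of candidate models therefore produces the set of fits
$$\mathcal F(Q,\mathcal S)=\operatorname{conv}\{UP_S(Q)\hat\beta:S\in\mathcal S\},$$
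where conv denotes the convex hull.

### 2.2. Characterization of the Invariant Estimators

Let $s_k$ be the $k$th elementary symmetric polynomial in $t_1,\ldots,t_p$, and let $s_k^{(j)}$ be the same polynomial with $t_j$ omitted. Both equal one when $k=0$. Define $w^{(0)}=0$ and
$$w_j^{(k)}=\frac{t_j\,s^{(j)}_{k-1}}{s_k}\quad(1\le k\le p),\qquad \mathcal H_0=\operatorname{conv}\{w^{(0)},\ldots,w^{(p)}\}\subseteq\mathcal H. \tag{1}$$
For every $Q$,
$$\sum_{|S|=k}\Delta_S(Q)=s_k,\qquad \sum_{|S|=k}\frac{\Delta_S(Q)}{s_k}P_S(Q)=\operatorname{diag}(w^{(k)}). \tag{2}$$
This identity is known (Rodomanov and Kropotov 2020, Lemmas 3.2 and 3.3), and a short proof is included below. The fits $\hat\mu(w^{(k)})$ are the rotation-invariant average regressions. The ridge weights also belong to $\mathcal H_0$, since
$$\frac{t_j}{t_j+\lambda}=\sum_{k=0}^p\frac{\lambda^{p-k}s_k}{\prod_l(\lambda+t_l)}\,w_j^{(k)} . \tag{3}$$

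The converse requires one condition.

**Condition C.1.** The numbers $t_1,\ldots,t_p$ are distinct, and $\hat\beta_j\ne0$ for every $j$.

*Remark.* C.1 holds almost surely when $(X,y)$ has a density. Its first part also ensures that the columns of $U$ are determined up to sign.

**Theorem 1.** Under Condition C.1, the vectors $w^{(0)},\ldots,w^{(p)}$ are affinely independent, and for every family $\mathcal S$,
$$\bigcap_Q\mathcal F(Q,\mathcal S)=\operatorname{conv}\{\hat\mu(w^{(k)}):\mathcal S\text{ contains every subset of size }k\}. \tag{4}$$
In particular, $\hat\mu(w)$ is an average of the $2^p$ subset fits under every rotation if and only if $w\in\mathcal H_0$. Equivalently, the numbers
$$c_k=s_k\sum_{j=1}^p\frac{(-t_j)^{p-k}\,w_j}{t_j\prod_{l\ne j}(t_l-t_j)},\qquad k=1,\ldots,p, \tag{5}$$
are nonnegative and have sum at most one.

Call an estimator a *model averaging rule* if its value on each dataset is a convex combination of the subset fits. Call it *invariant* if it is unchanged when $X$ is replaced by $XO$ with $O$ orthogonal. The value of an invariant model averaging rule lies in the intersection in (4), which gives the following corollary.

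**Corollary 1.** On every dataset satisfying Condition C.1, an invariant model averaging rule equals $\hat\mu(w)$ for some $w\in\mathcal H_0$. Conversely, any mixture of the fits $\hat\mu(w^{(k)})$ whose coefficients depend only on $(XX^\top,y)$ is an invariant model averaging rule.

No linearity or continuity of the rule is assumed. Invariance alone reduces $2^p$ weights to $p+1$.

Theorem 1 also shows how far the scalable method departs from traditional averaging. For $i<j$, the difference $w_i^{(k)}-w_j^{(k)}$ is a nonnegative multiple of $t_i-t_j$. Hence every nonzero $w\in\mathcal H_0$ has positive, nonincreasing coordinates. The scalable Mallows weights are $(1-\hat\sigma^2/\hat\beta_j^2)_+$. Under C.1, whenever some but not all of them vanish, there are rotations under which no weighting of the $2^p$ models reproduces the scalable fit. These rotations form an open set, because $P_S(Q)$ is continuous in $Q$.

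Reducing the candidate set is also costly. For nested models with $p\ge2$, equation (4) leaves only scalar multiples of the full least squares fit.

### 2.3. Equivalence of the Least Favorable Risk and the Ridge Risk

We now turn from fitted values to risk.

**Condition C.2.** $E(e)=0$ and $\operatorname{cov}(e)=\sigma^2I_n$, where $\sigma^2>0$.

Every estimator above incurs the approximation error $\|\mu-U\beta\|^2$, so we subtract it. For a nonrandom matrix $A$, the excess risk of $UA\hat\beta$ is
$$R(A)=\|(I-A)\beta\|^2+\sigma^2\|A\|_F^2 .$$
Write $R(w)$ when $A=\operatorname{diag}(w)$. The optimal all-subset risk and its least favorable value are
$$\tilde R(Q)=\min\big\{R(A):A\in\operatorname{conv}\{P_S(Q):S\subseteq\{1,\ldots,p\}\}\big\},\qquad R_{\max}=\sup_Q\tilde R(Q).$$
The minimizing weights may depend on $\mu$, $\sigma^2$, and $Q$, but not on $e$.

The optimal scalable risk is $\tilde R(I)=\sum_j\sigma^2\beta_j^2/(\sigma^2+\beta_j^2)$. We also define
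$$R_{\rm inv}=\min_{w\in\mathcal H_0}R(w),\qquad R_{\rm ridge}=\inf_{\lambda>0}R\{D^2(D^2+\lambda I)^{-1}\},\qquad R_{\rm pcr}=\min_{0\le m\le p}\Big(m\sigma^2+\sum_{j>m}\beta_j^2\Big).$$
The last quantity is the optimal risk of principal component regression.

**Theorem 2.** Under Condition C.2, the following statements hold for every $D$ and $\beta$.

(i) $R_{\rm ridge}/16\le R_{\max}\le R_{\rm inv}\le R_{\rm ridge}$.

(ii) $R_{\rm ridge}^{1/2}\le R_{\max}^{1/2}+(3R_{\rm pcr})^{1/2}$. Thus, along any sequence of problems with $R_{\rm pcr}/R_{\rm ridge}\to0$,
$$R_{\max}/R_{\rm ridge}\to1\qquad\text{and}\qquad R_{\rm inv}/R_{\max}\to1 .$$

(iii) If $\beta_j=0$ for all $j>m$, then $R_{\max}\ge R_{\rm ridge}-3m\sigma^2$.

The upper bounds in (i) follow from (2) and (3), so the content of the theorem is in the lower bounds. They do not follow from Theorem 1, which may use different rotations to exclude different fits. Here a single rotation must defeat all weights at once. The proof constructs one from $D$ and $\beta/\sigma$.

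At a favorable rotation, one column of $DQ$ is proportional to $\beta$, and $\tilde R(Q)\le\sigma^2$. Theorem 2 identifies the opposite extreme. Ridge regression can be much worse than principal component regression when the signal is concentrated on the leading singular vectors (Dhillon et al. 2013). At the least favorable rotation, optimal weights on all $2^p$ models share this deficiency, with the same leading constant.

## 3. Invariant MMA

By Corollary 1, choosing an invariant rule amounts to choosing a point of $\mathcal H_0$. Mallows model averaging (MMA) uses the criterion
$$\mathcal M(w)=\|y-\hat\mu(w)\|^2+2\hat\sigma^2\sum_{j=1}^pw_j ,$$
where $\hat\sigma^2$ estimates $\sigma^2$.

**Algorithm 1 (Invariant MMA).**

1. Compute the SVD of $X$ and the vectors $w^{(k)}$ in (1).
2. Minimize $\mathcal M(\sum_kc_kw^{(k)})$ over $c_0,\ldots,c_p\ge0$ with $\sum_kc_k=1$. Call the solution $\hat c$.
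3. Return $\hat\mu(\hat w)$, where $\hat w=\sum_k\hat c_kw^{(k)}$.

Expanding the polynomials $\prod_{l\ne j}(\lambda+t_l)$ gives all the $w^{(k)}$ in $O(p^3)$ operations. Step 2 is a convex quadratic program in $p+1$ variables. By (2), the output is an average of the original subset regressions in which model $S$ has weight
$$\hat c_{|S|}\det(X_S^\top X_S)/s_{|S|}.$$
The weights on the original models are therefore available without enumerating them.

Let $L(w)=\|\operatorname{diag}(w)\hat\beta-\beta\|^2$ be the excess loss. In the next two conditions, $\sigma^2$ is fixed and $p$ may grow with $n$.

**Condition C.3.** The errors are independent with uniformly bounded fourth moments, and $\|\mu\|^2=O(n)$.

**Condition C.4.** $(\log n)^3/R_{\rm inv}\to0$, and $p(\hat\sigma^2-\sigma^2)^2/R_{\rm inv}\to0$ in probability.

*Remark.* C.4 allows a correct full model and an optimal risk much smaller than $p$. If the full model is correct and $p/n$ is bounded away from one, the usual residual variance satisfies $p(\hat\sigma^2-\sigma^2)^2=O_P(1)$. The second part of C.4 then follows from the first.

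**Theorem 3.** Under Conditions C.2–C.4,
$$\frac{L(\hat w)}{\min_{w\in\mathcal H_0}L(w)}\to1\qquad\text{and}\qquad\frac{L(\hat w)}{R_{\rm inv}}\to1$$
in probability, as $n\to\infty$.

The proof uses the familiar uniform approximation for monotone weights (Beran and Dümbgen 1998; Peng, Li, and Yang 2025). Theorems 1 and 2 give its conclusion a wider meaning. If C.1 holds with probability tending to one, no invariant model averaging rule has asymptotically smaller loss than Algorithm 1. In addition, its loss is at most $\{16+o_P(1)\}R_{\max}$, and it equals $\{1+o_P(1)\}R_{\max}$ when $R_{\rm pcr}/R_{\rm ridge}\to0$.

## 4. Extension to High-Dimensional Data

Suppose that $X$ has rank $d\ge1$, with $p$ arbitrary. Take the compact SVD, so that $D$ is $d\times d$. The rotations of $X$ are now $UDQ$, where $Q$ is $d\times p$ and $QQ^\top=I_d$. There are still $2^p$ candidate models, each fitted by projection.

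**Theorem 4.** Replace $p$ by $d$ in the definitions of the spectral weights and risks, in (5), and in the conditions. Then Theorem 1 for the family of all $2^p$ subsets, Corollary 1, and Theorems 2 and 3 remain valid.

Algorithm 1 therefore needs at most $n+1$ weights, and it requires no preliminary screening of the covariates.

## 5. Analytical Examples

*Example 1 (Three covariates).* Let $(t_1,t_2,t_3)=(4,2,1)$. The vertices of $\mathcal H_0$ are
$$(0,0,0),\qquad(4,2,1)/7,\qquad(6,5,3)/7,\qquad(1,1,1).$$
This simplex occupies $1/98$ of the cube $\mathcal H$. Monotonicity does not suffice for membership: $w=(0.9,0.5,0.1)$ gives $c_3=(w_1-6w_2+8w_3)/3<0$.

*Example 2 (One leading component).* Let $p=\lfloor n/2\rfloor$, $t_j=1/j$, $\sigma=1$, and $\beta=(\sqrt n,0,\ldots,0)^\top$. The ridge risk is
$$\frac{n\lambda^2}{(1+\lambda)^2}+\sum_{j=1}^p(1+\lambda j)^{-2}.$$
Its minimizer has order $n^{-1/3}$, where the risk is asymptotic to $n\lambda^2+\lambda^{-1}$. Hence $R_{\rm ridge}\sim3(n/4)^{1/3}$, and Theorem 2 places $R_{\max}$ within 3 of $R_{\rm ridge}$. The optimal scalable risk is less than one. The ratio of the traditional to the scalable optimal excess risk can thus diverge.

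*Example 3 (Exact equality).* Suppose that $\beta_j^2=\sigma^2t_j/\lambda$ for some $\lambda>0$. The optimal scalable weights are then ridge weights, so $\tilde R(I)=R_{\max}=R_{\rm inv}=R_{\rm ridge}$. The upper bounds in Theorem 2(i) are attained.

## 6. Conclusion and Discussion

For generic data, the scalable fits that are model averages under every rotation form a simplex. Under Condition C.2, the best nonrandom weights in this simplex perform as well as the best nonrandom weights on all $2^p$ models at the least favorable rotation, up to a universal constant. The larger cube of scalable weights can do much better, as Example 2 shows.

Several questions remain. We do not know the best constant in Theorem 2(i). That theorem does not give a lower bound for weights that depend on the errors. We also have not determined the intersection in (4) when Condition C.1 fails.

## Supplementary Materials

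### S.1. Proof of Theorem 1

For $a,b\in\mathbb R^p$, put $B=D(I-ba^\top)D$. The matrix determinant lemma gives
$$\det\{(Q^\top BQ)_{SS}\}=\Delta_S(Q)\{1-a^\top P_S(Q)b\}. \tag{6}$$
The sum of the left side over $|S|=k$ is the $k$th elementary symmetric polynomial in the eigenvalues of $B$, so it does not depend on $Q$. At $Q=I$, it equals $s_k\{1-a^\top\operatorname{diag}(w^{(k)})b\}$. Since $a$ and $b$ are arbitrary, (2) follows.

The main step is to rotate the design so that all subset fits but one lie in a hyperplane. We combine eigenvalue assignment by a rank-one perturbation, a standard device in control theory (Wonham 1967), with Schur triangularization.

**Lemma 1.** Under Condition C.1, there are affine functions $F_0,\ldots,F_p$ on $\mathbb R^p$ with the following property. For each set $S_0$ of size $k$, some orthogonal $Q$ satisfies
$$\Delta_S(Q)\,F_k\{P_S(Q)\hat\beta\}=\mathbf 1(S=S_0)\qquad\text{for all }S. \tag{7}$$

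*Proof.* To the affine function $F(x)=a_0-a^\top x$, associate the polynomial
$$\Phi(F)(\lambda)=a_0\prod_l(\lambda+t_l)-\sum_ja_j\hat\beta_jt_j\prod_{l\ne j}(\lambda+t_l). \tag{8}$$
The coefficient of $\lambda^p$ determines $a_0$. By C.1, the value at $-t_j$ determines $a_j$. Thus $\Phi$ is a linear bijection onto the polynomials of degree at most $p$. Define $F_k=\Phi^{-1}(\lambda^{p-k})$.

For $u>0$, let $G_u=\Phi^{-1}\{(\lambda+u)^k\lambda^{p-k}\}$. This polynomial is monic, so $G_u(x)=1-a^\top x$ for some $a$. With this $a$ and $b=\hat\beta$, expression (8) equals $\det(\lambda I+B)$. Hence $B$ has eigenvalue $u$ with multiplicity $k$ and eigenvalue zero with multiplicity $p-k$.

Since these eigenvalues are real, an orthogonal matrix triangularizes $B$. Permute its columns to obtain $Q_u$ such that the diagonal of $Q_u^\top BQ_u$ equals $u$ on $S_0$ and zero elsewhere. Each principal minor is still the product of its diagonal entries. By (6),
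$$\Delta_S(Q_u)\,u^{-k}G_u\{P_S(Q_u)\hat\beta\}=u^{|S|-k}\,\mathbf 1(S\subseteq S_0).$$

Let $u\to\infty$ along a sequence on which $Q_u$ converges to an orthogonal matrix $Q$. Since $u^{-k}(\lambda+u)^k\lambda^{p-k}\to\lambda^{p-k}$ coefficientwise, we have $u^{-k}G_u\to F_k$. Continuity of $\Delta_S$ and $P_S$ gives (7). ∎

Summing (7) over $|S|=i$ and using (2), we obtain
$$s_iF_k\{\operatorname{diag}(w^{(i)})\hat\beta\}=\mathbf 1(i=k).$$
The $p+1$ points $\operatorname{diag}(w^{(i)})\hat\beta$ are therefore affinely independent, and so are the $w^{(i)}$. Every $x\in\mathbb R^p$ is a unique affine combination of these points, with coefficients $c_k=s_kF_k(x)$.

Suppose that $Ux$ belongs to the intersection in (4). Fix any $S_0$ of size $k$, and take $Q$ from Lemma 1. Write $x=\sum_S\tilde w_SP_S(Q)\hat\beta$, where $\tilde w$ is a probability vector supported on $\mathcal S$. By (7),
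$$c_k=s_k\tilde w_{S_0}/\Delta_{S_0}(Q).$$
Thus $c_k\ge0$, and $c_k=0$ if some set of size $k$ is missing from $\mathcal S$. This proves one inclusion in (4), and (2) proves the other.

Finally, evaluating $\Phi(F_k)(\lambda)=\lambda^{p-k}$ at $\lambda=-t_j$ gives the coefficients of $F_k$. Substituting $x=\operatorname{diag}(w)\hat\beta$ yields (5). ∎

### S.2. Proof of Theorem 2

We first construct a design with one signal direction, indexed by 0, and $N$ noise directions. In this design, a model can reduce its bias in the signal direction only by fitting noise.

**Lemma 2.** Let $N\ge1$, $\lambda>0$, $\tau_0>0$, and $\tau_1\ge\cdots\ge\tau_N>0$. Put $D_0=\operatorname{diag}(\tau_0,\ldots,\tau_N)^{1/2}$ and
$$r_i=\frac{\tau_i}{\tau_i+\lambda},\qquad v=\sum_{l=1}^Nr_l^2,\qquad z=\sum_{l=1}^Nr_l^2(1-r_l).$$
There is an orthogonal matrix $Q_0$ such that, for every convex combination $A$ of the subset projections of $D_0Q_0$, some $x\ge0$ satisfies

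(a) $\|A\|_F\ge x/\sqrt{v+1}$;

(b) $1-A_{00}\ge(1-r_0)(1-x/v)$;

(c) $1-A_{00}\ge(1-r_0)\{1+r_0(v-x)/z\}$, provided that $\tau_0\ge\tau_1$.

*Proof.* *Construction.* Let $\alpha_l=\{r_l^2(1-r_l)/z\}^{1/2}$. Apply the Gram–Schmidt process to the unit vector $(\alpha_1,\ldots,\alpha_N,0)$, followed by the coordinate vectors numbered $1,\ldots,N-1,N+1$. Use the results as rows $0,\ldots,N$ of $Q_0$.

Row $i$ vanishes in columns $1,\ldots,i-1$. Let $q_1,\ldots,q_{N+1}$ be the columns, and let $\delta_0,\ldots,\delta_N$ be the standard basis indexed like the rows. Then
$$\delta_0=\sum_{l=1}^N\alpha_lq_l,\qquad q_l\in\operatorname{span}(\delta_0,\ldots,\delta_l)\quad(l\le N). \tag{9}$$

For $S\subseteq\{1,\ldots,N+1\}$, let $P$ be its projection, and set $x_S=\sum_{l\in S,\,l\le N}r_l$. For a convex combination $A$, let $x$ be the corresponding combination of the $x_S$.

*Variance.* For $1\le m\le N$, the columns of $D_0Q_0$ indexed by $S\cap\{1,\ldots,m\}$ are linearly independent and lie in $\operatorname{span}(\delta_0,\ldots,\delta_m)$. Since $P$ dominates the projection onto these columns,
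$$\sum_{i=0}^mP_{ii}\ge|S\cap\{1,\ldots,m\}|.$$
Multiply by $r_m-r_{m+1}\ge0$, where $r_{N+1}=0$, and sum over $m$. After averaging over $S$, this gives
$$r_1A_{00}+\sum_{i=1}^Nr_iA_{ii}\ge x.$$
The Cauchy–Schwarz inequality proves (a).

*Bias.* Inequalities (b) and (c) are affine in $(A,x)$, so it suffices to consider a single $S$. For $l\le N$, define $\epsilon_l=\{r_l-\mathbf 1(l\in S)\}/(1-r_l)$, and put
$$h=\sum_{l=1}^N\alpha_l\epsilon_lq_l,\qquad \kappa=\sum_{l=1}^N\frac{\alpha_l^2\epsilon_l}{r_l}=\frac{v-x_S}{z}.$$
Then $h_0=\sum_l\alpha_l^2\epsilon_l$ and $\|h\|^2=\sum_l\alpha_l^2\epsilon_l^2$.

By (9), only the terms with $l\ge m$ contribute to the coordinates $i\ge m$ of $h$. Therefore
$$\sum_{i\ge m}h_i^2\le\sum_{l\ge m}\alpha_l^2\epsilon_l^2\qquad(2\le m\le N).$$
Multiply these inequalities by $\tau_m^{-1}-\tau_{m-1}^{-1}\ge0$, sum them, and add $\tau_1^{-1}$ times the identity for $\|h\|^2$. We obtain
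$$\frac{h_0^2}{\tau_1}+\sum_{i=1}^N\frac{h_i^2}{\tau_i}\le\sum_{l=1}^N\frac{\alpha_l^2\epsilon_l^2}{\tau_l}=\frac{1+2h_0-\kappa}{\lambda}. \tag{10}$$
The equality uses $\lambda\epsilon_l^2/\tau_l=1+2\epsilon_l-\epsilon_l/r_l$, which holds for both possible values, $-1$ and $\tau_l/\lambda$, of $\epsilon_l$.

Since $\epsilon_l=-1$ on $S$, the vector $\delta_0+h$ is a combination of the $q_l$ with $l\notin S$. Hence $f=\tau_0^{1/2}D_0^{-1}(\delta_0+h)$ satisfies $Pf=0$. It follows that
$$1-P_{00}=\|(I-P)\delta_0\|^2\ge2cf_0-c^2\|f\|^2\qquad\text{for all real }c, \tag{11}$$
where $f_0=1+h_0$ and $\|f\|^2=f_0^2+\tau_0\sum_{i\ge1}h_i^2/\tau_i$.

If $\tau_0\ge\tau_1$, then (10) gives
$$\|f\|^2\le1+2h_0+\frac{\tau_0}{\lambda}(1+2h_0-\kappa)=\frac{1+2h_0-r_0\kappa}{1-r_0}.$$
Taking $c=1-r_0$ in (11) proves (c).

Inequality (b) is trivial if $x_S>v$. Otherwise $\kappa\ge0$. Then (10) gives $f_0\ge1/2$ and, since $1+2h_0\le f_0^2$, also $\|f\|^2\le f_0^2/(1-r_0)$. Taking $c=(1-r_0)/f_0$ gives $1-P_{00}\ge1-r_0$, which implies (b). ∎

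*Combining the blocks.* By rescaling, assume that $\sigma=1$, and write $\rho=R_{\max}$. For a set $J$ of $m$ indices and for $\lambda>0$, put $r_j=t_j/(t_j+\lambda)$ and
$$b_j=(1-r_j)^2\beta_j^2,\qquad b=\sum_{j\in J}b_j,\qquad v=\sum_{l\notin J}r_l^2,\qquad\eta=\sum_{l\notin J}\beta_l^2 .$$
Evaluating the ridge risk at $\lambda$ gives
$$R_{\rm ridge}\le b+v+m+\eta. \tag{12}$$

Given disjoint sets $N_j\subseteq J^c$ for $j\in J$, form a block diagonal matrix $Q$ as follows. On each block $\{j\}\cup N_j$ with $N_j\ne\emptyset$, use Lemma 2 with $j$ as the signal direction. Use the identity on the remaining coordinates.

Let $A$ attain $\tilde R(Q)$. Then $R(A)\le\rho$, and $A$ is block diagonal. Write $A_j$ for the block containing $j$, and $v_j,z_j,x_j$ for its quantities in Lemma 2. Set $v_j=z_j=0$ if $N_j$ is empty.

Let $\beta_J$ agree with $\beta$ on $J$ and vanish elsewhere. Each block contains at most one index of $J$, and the eigenvalues of $A$ lie in $[0,1]$. Hence
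$$\Big\{\sum_{j\in J}\beta_j^2(1-A_{jj})^2\Big\}^{1/2}\le\|(I-A)\beta_J\|\le\|(I-A)\beta\|+\sqrt\eta. \tag{13}$$

*Proof of (i).* Only the lower bound remains to be shown. Take $J=\{j:\beta_j^2>1/2\}$. Since $\rho\ge\tilde R(I)=\sum_j\beta_j^2/(1+\beta_j^2)$,
$$m+2\eta\le3\rho. \tag{14}$$
If $m=0$, then $R_{\rm ridge}\le\eta\le3\rho/2$. If $p\le3m$, then $R_{\rm ridge}\le p\le9\rho$.

In the remaining case, $v-b$ tends to $p-m>2m$ as $\lambda\to0$, and it has a negative limit as $\lambda\to\infty$. Choose $\lambda$ with $v=b+2m$. Each $r_l^2$ is less than one, so filling the sets $N_j$ in turn gives
$$b_j+1\le v_j<b_j+2\qquad(j\in J).$$
Since $(v_j+1)^{-1/2}\ge(v_j-1)^{1/2}/v_j\ge b_j^{1/2}/v_j$, parts (a) and (b) of Lemma 2 give
$$|\beta_j|(1-A_{jj})+\|A_j\|_F\ge\sqrt{b_j}\,(1-x_j/v_j)+\sqrt{b_j}\,x_j/v_j=\sqrt{b_j}.$$
Minkowski's inequality and (13) now yield
$$\sqrt b\le\|(I-A)\beta\|+\|A\|_F+\sqrt\eta\le\sqrt{2\rho}+\sqrt\eta.$$
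By (12) and (14),
$$R_{\rm ridge}\le2b+3m+\eta\le13\rho+4\sqrt{2\rho\eta}-3\eta\le\Big(13+\frac83\Big)\rho\le16\rho.$$

*Proof of (ii) and (iii).* Take $J=\{1,\ldots,m\}$. We show that
$$R_{\rm ridge}\le(\sqrt\rho+\sqrt\eta)^2+3m+\eta. \tag{15}$$
This is immediate if $m=p$ or $\beta_J=0$, because $R_{\rm ridge}\le\min(p,\|\beta\|^2)$. Otherwise, choose $\lambda$ such that
$$\sum_{j\le m}r_jb_j=\sum_{l>m}r_l^2(1-r_l). \tag{16}$$
Such a $\lambda$ exists by continuity. The left and right sides have orders $\lambda^2$ and $\lambda$ near zero, and orders $\lambda^{-1}$ and $\lambda^{-2}$ near infinity.

Partition an interval of this common length in two ways: into pieces of lengths $r_jb_j$ for $j\le m$, and into pieces of lengths $r_l^2(1-r_l)$ for $l>m$. Put $l$ in $N_j$ if its piece is contained in the piece of $j$, and let $N_0$ be the set of unassigned indices.

Each unassigned piece contains a cut point of the first partition in its interior, so $|N_0|\le m-1$. Also,
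$$z_j\le r_jb_j,\qquad\sum_{j\le m}(r_jb_j-z_j)=\sum_{l\in N_0}r_l^2(1-r_l).$$
Since $r_j\ge r_m\ge r_l$ for $j\le m<l$,
$$b+v-\sum_{j\le m}\Big(\frac{z_j}{r_j}+v_j\Big)\le\sum_{l\in N_0}\Big\{\frac{r_l^2(1-r_l)}{r_m}+r_l^2\Big\}\le\sum_{l\in N_0}r_l\le m. \tag{17}$$

Part (c) of Lemma 2 applies to every block with $N_j\ne\emptyset$. Using $b_j\ge z_j/r_j$ and the inequality $u^2\ge2u-1$, we get
$$\beta_j^2(1-A_{jj})^2\ge\frac{z_j}{r_j}\Big(2\,\frac{1-A_{jj}}{1-r_j}-1\Big)\ge\frac{z_j}{r_j}+2(v_j-x_j).$$
Part (a) gives $\|A_j\|_F^2\ge2x_j-v_j-1$. Adding the two inequalities eliminates $x_j$:
$$\beta_j^2(1-A_{jj})^2+\|A_j\|_F^2\ge z_j/r_j+v_j-1.$$
This also holds when $N_j$ is empty.

Sum over $j$, and use (17), (13), and $R(A)\le\rho$. The result is $b+v-2m\le(\sqrt\rho+\sqrt\eta)^2$, which together with (12) proves (15).

Setting $\eta=0$ gives (iii). The right side of (15) is at most $[\sqrt\rho+\{3(m+\eta)\}^{1/2}]^2$, and minimizing over $m$ gives (ii). ∎

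### S.3. Proof of Theorem 3

We use a weighted form of the Rademacher–Menshov maximal inequality.

**Lemma 3.** Let $a_1,\ldots,a_p\ge0$. Suppose that random variables $\zeta_j$ satisfy $E(\sum_{j\in I}\zeta_j)^2\le\sum_{j\in I}a_j$ for every interval $I$ of indices. Then there is a random variable $\Gamma$ with
$$E\Gamma^2\le(1+\log_2p)^2\Big\{2+\log_2\Big(1+\sum_ja_j\Big)\Big\}$$
such that every monotone sequence $h\in[0,1]^p$ satisfies
$$\Big|\sum_jh_j\zeta_j\Big|\le\Gamma\Big(1+2\sum_jh_j^2a_j\Big)^{1/2}.$$
Here the direction of monotonicity is fixed in advance.

*Proof.* After reversing the indices if necessary, we may take $h$ nonincreasing. Let $Z_j$ and $T_j$ be the partial sums of $\zeta_j$ and $a_j$, with $Z_0=T_0=0$. For $0\le m\le\lceil\log_2(1+T_p)\rceil$, set
$$\Gamma_m=2^{-m/2}\max\{|Z_j|:T_j\le2^m\},\qquad\Gamma^2=\sum_m\Gamma_m^2.$$
Put $K=1+\log_2p$. Each initial segment is a disjoint union of at most $K$ dyadic intervals, and each index belongs to at most $K$ dyadic subintervals of $\{1,\ldots,p\}$. The Cauchy–Schwarz inequality therefore gives $E\Gamma_m^2\le K^2$, which proves the bound on $E\Gamma^2$.

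For $u\in(0,1)$, let $j(u)$ be the number of indices with $h_j>u$. Let $\pi_0$ be the Lebesgue measure of $\{u:T_{j(u)}\le1\}$. For $m\ge1$, let $\pi_m$ be that of $\{u:2^{m-1}<T_{j(u)}\le2^m\}$. Then
$$\Big|\sum_jh_j\zeta_j\Big|=\Big|\int_0^1Z_{j(u)}\,du\Big|\le\sum_m\pi_m2^{m/2}\Gamma_m\le\Gamma\Big(\sum_m\pi_m^22^m\Big)^{1/2}.$$
The conclusion follows from $\pi_0\le1$ and
$$\sum_jh_j^2a_j=\int_0^1\!\!\int_0^1\min\{T_{j(u)},T_{j(u')}\}\,du\,du'\ge\sum_{m\ge1}\pi_m^22^{m-1}.\qquad∎$$

Let $\xi=U^\top e$. For an interval $I$, the sum $\sum_{j\in I}\beta_j\xi_j$ has variance $\sigma^2\sum_{j\in I}\beta_j^2$. The sum $\sum_{j\in I}\xi_j^2$ equals $e^\top\Pi e$ for a projection $\Pi$ of rank $|I|$. By C.3, its variance is at most $C\|\Pi\|_F^2=C|I|$ for a constant $C$.

Direct expansion gives
$$L(w)-R(w)=\sum_jw_j^2(\xi_j^2-\sigma^2)-2\sum_j\{(1-w_j)-(1-w_j)^2\}\beta_j\xi_j$$
and
$$\mathcal M(w)-L(w)-C_n=2\sum_j(1-w_j)\beta_j\xi_j-2\sum_jw_j(\xi_j^2-\sigma^2)+2(\hat\sigma^2-\sigma^2)\sum_jw_j,$$
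where $C_n=\|y-U\hat\beta\|^2+\|\xi\|^2$ does not depend on $w$.

For $w\in\mathcal H_0$, the sequences $w_j$ and $w_j^2$ are nonincreasing, while $1-w_j$ and $(1-w_j)^2$ are nondecreasing. By Lemma 3 and C.3, every sum above involving $\xi$ is
$$O_P\{(\log n)^{3/2}\}\,\{1+R(w)\}^{1/2},$$
uniformly on $\mathcal H_0$. In addition, $\sum_jw_j\le\{pR(w)\}^{1/2}/\sigma$. Since $R(w)\ge R_{\rm inv}$, Condition C.4 implies
$$\sup_{w\in\mathcal H_0}\frac{|L(w)-R(w)|+|\mathcal M(w)-C_n-R(w)|}{R(w)}\to0$$
in probability. Because $\hat w$ minimizes $\mathcal M$, each of $R(\hat w)$, $L(\hat w)$, and $\min_{\mathcal H_0}L$ equals $\{1+o_P(1)\}R_{\rm inv}$. ∎

### S.4. Proof of Theorem 4

Identity (6) remains valid for a $d\times p$ matrix $Q$, since both sides vanish when $\Delta_S(Q)=0$. Because $QQ^\top=I_d$, the matrices $Q^\top BQ$ and $B$ have the same nonzero eigenvalues. Thus (2) holds for $k\le d$. This gives the inclusion of the simplex in the intersection and the upper bounds in Theorem 2.

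For the reverse inclusion and the lower bounds, take $Q=(Q_1,0)$, where $Q_1$ is orthogonal of order $d$. The subset projections of $DQ$ are exactly those of $DQ_1$, so the results for $d$ covariates apply. Corollary 1 follows as before. The proof of Theorem 3 uses only the $d$ singular-vector coordinates and is unchanged. ∎
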